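# The C₂-Abstraction of a Sufficient Reason Can Be Triply Exponential

Claude

*Autonomous unpublished manuscript*

## Abstract

A sufficient reason for a graph neural network (GNN) prediction is a set of facts about the input that forces the prediction on all graphs of the same size. Recent work attaches to each reason its *C₂-abstraction*, the strongest sentence it implies that is built from two-variable counting quantifiers, conjunctions and literals. The abstraction is known to exist, and we determine its worst-case cost. On $n$-vertex graphs with eight binary features, the abstraction of a minimal sufficient reason can require length $2^{2^{2^{\Omega(n^2)}}}$ and quantifier depth $2^{2^{\Omega(n^2)}}$. Both bounds are tight up to the constant in the top exponent. They hold for GNNs with a constant number of neurons, whose integer parameters depend on $n$. They also hold for every weakening of the abstraction, in the same language, that still forces the prediction, although full C₂ has such a weakening with $O(n)$ quantifiers. Finally, it is 2EXPTIME-complete to decide, given a reason, whether a graph satisfies its abstraction, and whether its abstraction forces the prediction.

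## 1 Introduction

Explanations of GNN predictions are increasingly expected to carry guarantees. Anonymous (2027) proposes *sufficient reasons*: sets $\mathbb S$ of positive and negative facts whose completions all receive the same prediction. A reason names vertices, whereas a message-passing GNN sees a graph only up to equivalence in the counting logic C₂. That work therefore pairs $\mathbb S$ with a sentence $\psi_{\mathbb S}$, its C₂-abstraction, intended to be the part of the reason that the network can see. It proves that $\psi_{\mathbb S}$ exists (its Theorem 4.6), gives no bound on its length, and closes by asking for succinct logical representations of reasons.

One might expect to read the abstraction off the reason. Consider, however, a path $a-z-b$ in which $a$ is red, $b$ is not red, and the color of $z$ is open. Every completion has a red vertex with a non-red neighbor. The reason lists no such pair, and the witness changes with the completion. A single sentence can thus be satisfied in a different way in each of exponentially many completions. We show that this suffices to run a computation in which every completion stores one cell of the tape.

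This paper makes three contributions. (1) We bound the length of every abstraction by a triple exponential in $n^2$, and its depth by a double exponential (Section 3). (2) With eight vertex features, we construct minimal sufficient reasons for small GNNs that attain both bounds, even if the abstraction may be weakened within its language as far as sufficiency allows (Section 4). (3) In the same setting, we prove that evaluating the abstraction of a given reason and checking its sufficiency are 2EXPTIME-complete (Section 5).

## 2 Preliminaries

Graphs are simple and undirected, with a fixed number $r$ of unary predicates. The *color* of a vertex is its vector in $\{0,1\}^r$. We write $\mathsf{Graphs}_n$ for the graphs on $\{1,\dots,n\}$. Each is determined by $N=\binom n2+rn$ ground atoms. A *specification* $\mathbb S$ is a consistent set of ground literals. Its *completions* are the graphs in $\mathsf{Graphs}_n$ that satisfy it.

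C₂ is first-order logic with two variables, equality and the quantifiers $\exists^{\ge k}$. A formula is *primitive* if it is built from literals by conjunction and these quantifiers. The abbreviation $\exists^{=k}$ hides a negated quantifier and is not primitive. The *size* of a formula is its number of quantifier occurrences, and its *depth* is its quantifier depth.

### 2.1 Graph Neural Networks

We use message-passing GNNs with sum aggregation, sum readout, ReLU MLPs and rational parameters. A GNN for $\mathsf{Graphs}_n$ is *small* if it has at most $c_0$ neurons in total and its parameters are integers of absolute value at most $c_0n^2$. Here $c_0$ is a sufficiently large absolute constant.

Color refinement first labels each vertex by its color. In each later round, it appends the multiset of the neighbors' labels. We use the following classical fact (Immerman & Lander, 1990; Cai et al., 1992).

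**Theorem 2.1.** *Two graphs satisfy the same C₂ sentences iff, in every round of color refinement, each label occurs equally often in both.*

## 3 Abstractions

The first definition is from Anonymous (2027).

**Definition 3.1.** A specification $\mathbb S$ satisfied by $\mathcal G$ is a *sufficient reason* for $f(\mathcal G)$ if $f$ is constant on its completions. It is *minimal* if no proper subset is sufficient. The *C₂-abstraction* $\psi_{\mathbb S}$ is the strongest primitive sentence, over $\mathsf{Graphs}_n$, that holds in all completions of $\mathbb S$.

The abstraction is unique up to equivalence over $\mathsf{Graphs}_n$. It may have models other than the completions, so it need not certify the prediction.

**Definition 3.2.** A sentence is *sufficient* for $f(\mathcal G)$ if all its models in $\mathsf{Graphs}_n$ receive the prediction $f(\mathcal G)$.

**Example 3.3.** Let $n=3$, and let $f$ recognize $\varphi=\exists x(\mathrm{Red}(x)\wedge\exists y(E(x,y)\wedge\neg\mathrm{Red}(y)))$. The set $\{\mathrm{Red}(a),\neg\mathrm{Red}(b),E(a,z),E(z,b)\}$ is a minimal sufficient reason. Since $\varphi$ is primitive, the abstraction implies $\varphi$ and is sufficient.

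The existence theorem has the following quantitative form. All proofs are in the Appendix.

**Theorem 3.4.** *Let $K=n2^N$. Every specification on $n$ vertices has an abstraction of depth at most $2^K$ and size at most $K^{2^K+1}$. For fixed $r$, its depth is $2^{2^{O(n^2)}}$ and its length is $2^{2^{2^{O(n^2)}}}$.*

## 4 How Long Can an Abstraction Be?

A reason has at most $N$ literals, and the entire truth table of $f$ has only $2^N$ entries. Nevertheless, no exponential can be removed from Theorem 3.4.

**Theorem 4.1.** *Let $r=8$. For every sufficiently large $n$, there are a small GNN $f$, a graph $\mathcal G\in\mathsf{Graphs}_n$ and a minimal sufficient reason $\mathbb S$ for $f(\mathcal G)$ with the following properties.*

1. *The abstraction $\psi_{\mathbb S}$ is sufficient.*
2. *Every sufficient primitive sentence that holds in all completions of $\mathbb S$ has size $2^{2^{2^{\Omega(n^2)}}}$ and depth $2^{2^{\Omega(n^2)}}$.*
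3. *Some sufficient C₂ sentence of size $O(n)$ and depth $O(1)$ holds in all completions of $\mathbb S$.*

By the first two items, the lower bounds apply to every primitive way of writing $\psi_{\mathbb S}$. By the depth bound, sharing repeated subformulas still leaves a doubly exponential description. The third item shows that the cost comes from the restriction to primitive sentences.

The theorem follows from a simulation of alternating machines. A *machine* $M$ has a finite set $Q$ of existential, universal and accepting states, the alphabet $\Lambda=\{0,1,\#\}$, and a transition function

$$\delta:Q\times\Lambda\times\{0,1\}\to Q\times\Lambda\times\{-1,+1\}.$$

The last argument is the *choice*. The machine runs on a cyclic tape of $2^{m^2}$ cells, all initially $0$, so the initial head position is immaterial.

A set $C\subseteq\{0,1\}$ *fits* an accepting, existential or universal state if $|C|$ is $0$, $1$ or $2$, respectively. An *accepting tree* is a finite tree of configurations, rooted at an initial one, in which the children of each node are its successors under a fitting set of choices.

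We assume that the initial state $q_0$ is existential and is never re-entered, and that $\delta(q_0,\#,0)$ enters an accepting state. No run uses this transition, so the assumption loses no generality.

**Proposition 4.2.** *Let $r=8$. There is a constant $\gamma$ such that, given $M$, $m\ge2$ and $n\ge\gamma|Q|m$, one can construct in time polynomial in $n$ a specification $\mathbb S$, a graph $\mathcal H\in\mathsf{Graphs}_n$ and a small GNN $f$ satisfying the following.*

1. *$\mathbb S$ is a minimal sufficient reason for the prediction $1$ on each of its completions, and $f(\mathcal H)=0$.*
2. *Some sufficient C₂ sentence of size $O(n)$ and depth $O(1)$ holds in all completions.*
3. *If $M$ has an accepting tree, then $\psi_{\mathbb S}$ is sufficient.*
4. *If a primitive sentence $\varphi$ holds in all completions and fails in $\mathcal H$, then $M$ has an accepting tree whose number of nodes and height are at most the size and depth of $\varphi$, respectively.*

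The specification leaves an $m\times m$ table of edges open. Each completion reads its table as the address of a tape cell. A sentence describes a computation, and each completion checks the steps that concern its own cell. The graph $\mathcal H$ satisfies every primitive consequence of $\mathbb S$ that contains no such description, whatever counting, inequalities or negative literals it uses.

## 5 Checking Abstractions

One could try to work with $\psi_{\mathbb S}$ without writing it down. The same construction limits this approach.

**Theorem 5.1.** *For $r=8$, both of the following problems are 2EXPTIME-complete under polynomial-time reductions.*

1. *Given a specification $\mathbb S$ and a graph $\mathcal H$ on the same vertices, decide whether $\mathcal H\models\psi_{\mathbb S}$.*
2. *Given a GNN $f$, a graph $\mathcal G$ and a minimal sufficient reason $\mathbb S$ for $f(\mathcal G)$, decide whether $\psi_{\mathbb S}$ is sufficient.*

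*The second problem is hard already for small GNNs.*

The time hierarchy theorem now gives an unconditional consequence. In whatever format the abstraction is stored, it cannot be both computed and evaluated in time $2^{\mathrm{poly}(n)}$.

## 6 Related Work

Anonymous (2027) defines primitive sentences and abstractions. That work also remarks that its normal form, a disjunction of primitive sentences, can be exponentially long. Sandrock et al. (2026) study ground explanations for fixed GNNs, with completions confined to the edges of the input. They show that checking a reason is coNP-complete and that finding a minimal one is $\mathrm{FP}^{\mathrm{NP}}$-complete. Our bounds concern the passage from such facts to a sentence.

The closest lower bounds come from database theory. For explicitly listed examples, the existence of a fitting tree-shaped conjunctive query is EXPTIME-complete (Funk et al., 2019), and such a query can require doubly exponential size (ten Cate et al., 2023). Barceló et al. (2011) study words that match a regular expression under every valuation of its variables. They obtain doubly exponential shortest words and EXPSPACE-completeness. We borrow the use of valuations as parallel checkers from that setting. The simulation of an alternating machine by a product of small systems follows Harel et al. (2002). Our graph $\mathcal H$ is modeled on homomorphism duals of trees (Nešetřil & Tardif, 2000).

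Our bounds are one exponential higher than these, and they must withstand counting quantifiers, inequalities and negative literals on graphs of one fixed size. Lemma A.4 handles these features with only a constant-factor increase in the number of vertices. Together with the edge table, this gives the tight top exponent $n^2$.

## 7 Conclusion

We determined the worst-case length, depth and decision complexity of C₂-abstractions for graphs with eight features. Primitive sentences cannot in general summarize a sufficient reason succinctly, even when the abstraction is sufficient and a short C₂ summary exists. Our examples are constructed networks whose parameters depend on $n$, and our reasons are exact. Whether the bounds persist for a single GNN across all sizes, or for uncolored graphs, remains open.

## A Theoretical Results and Proofs

### A.1 Proofs for Section 3

A *tree formula* has the form

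$$\theta(x)=\lambda(x)\wedge\bigwedge_i\exists^{\ge k_i}y\,\big(\tau_i(x,y)\wedge\theta_i(y)\big),\qquad k_i\ge1.$$

Here $\lambda$ is a consistent conjunction of color literals. Each $\tau_i$ consists of at most one of $E(x,y)$ and $\neg E(x,y)$, possibly together with $x\ne y$. The *children* $\theta_i$ are tree formulas with the variables exchanged. Conjunctions may be empty. In a *tree sentence*, the root has empty $\lambda$ and empty $\tau_i$.

**Lemma A.1.** *Every satisfiable primitive sentence is equivalent to a tree sentence of no greater size or depth.*

*Proof.* Delete the subformulas with threshold $0$, which are true. All remaining subformulas are then satisfiable. Delete the trivially true literals as well.

Now work from the inside out. A quantified subformula has at most one free variable. Hence the scope of $\exists^{\ge k}y$ is a conjunction of literals in both variables, formulas with only $y$ free, and formulas without $y$ free. Since $k\ge1$, the last group can be moved outside the quantifier. If $x=y$ occurs among the literals, satisfiability forces $k=1$, and we replace the quantified formula by its unary part evaluated at $x$. A closed conjunct becomes a child with empty $\tau$. ∎

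**Theorem A.2 (Theorem 3.4 restated).** *Every specification has an abstraction of depth at most $2^K$ and size at most $K^{2^K+1}$, where $K=n2^N$.*

*Proof.* A tree formula defines a subset of the $K$ pairs $(\mathcal G,a)$ with $\mathcal G\in\mathsf{Graphs}_n$ and $a$ a vertex. Take a tree sentence equivalent to $\psi_{\mathbb S}$ over $\mathsf{Graphs}_n$ with the fewest nodes.

Two non-root nodes on one branch define different sets, since otherwise the lower could replace the upper. So the depth is at most $2^K$. For each quantified conjunct at a node, some pair violates it and satisfies the other conjuncts, since otherwise it could be deleted. So each node has at most $K$ children, and the size bound follows. Each node takes $O(r+\log n)$ symbols to write, which bounds the length. ∎

### A.2 Proofs for Section 4

We construct, in order, a grammar, the graph $\mathcal H$, two automata, the specification and the GNN. Call two vertices *1-related* if they are adjacent, and *0-related* otherwise. In particular, every vertex is 0-related to itself.

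#### The grammar

There are 19 *letters*:

- the start letter $\triangleright$;
- four address letters $(\beta,e)\in\{0,1\}^2$;
- twelve action letters $(a,C)$, with $a\in\Lambda$ and $C\subseteq\{0,1\}$;
- two choice letters $[0]$ and $[1]$.

Each letter $\ell$ gives three *spine symbols* $\ell_\mu$, for $\mu\in\mathbb Z_3$. We add the 13 symbols

$$\mathsf R,\ \mathsf I_0,\ \mathsf I_1,\ \mathsf Z_0,\ \mathsf Z_1,\ \mathsf T_0,\ \mathsf T_1,\ \mathsf U,\ \mathsf W,\ \mathsf L_0,\ \mathsf L_1,\ \mathsf L_2,\ \mathsf F.$$

Identify these 70 symbols with distinct colors in $\{0,1\}^8$ so that $\mathsf Z_0,\mathsf Z_1$ are the only two symbols at Hamming distance one. To do so, give $\mathsf Z_1$ an odd-weight vector and $\mathsf Z_0$ one of its eight neighbors. Place the other 68 symbols among the remaining 120 even-weight vectors.

A *step* is a pair $(b,B)$ of a bit and a symbol. A *rule* of a symbol is a set of steps. In the table, $B$ abbreviates $(1,B)$, and each choice of indices and letters gives a separate rule.

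| Symbol | Rules |
|---|---|
| $\mathsf R$ | $\{\mathsf I_0,\mathsf I_1\}$ |
| $\mathsf I_h$ | $\{\mathsf Z_0,\mathsf Z_1,\triangleright_0\}$ |
| $\ell_\mu$, for $\ell$ a start or choice letter | $\{\ell'_{\mu+1}\}$, for $\ell'$ an address letter |
| $\ell_\mu$, for $\ell$ an address letter | $\{\mathsf T_0,\mathsf T_1,\ell'_{\mu+1}\}$, for $\ell'$ an address or action letter |
| $(a,C)_\mu$ | $\{[g]_{\mu+1}:g\in C\}$ |
| $\mathsf T_b$ | $\{\mathsf U\}$ |
| $\mathsf U$ | $\{(0,\mathsf W),(1,\mathsf W)\}$ |
| $\mathsf W$ | $\{\mathsf L_0\}$, $\{\mathsf L_1\}$, $\{\mathsf L_2\}$ |
| $\mathsf L_\mu$ | $\{\mathsf L_{\mu-1}\}$, $\{\mathsf F\}$ |
| $\mathsf Z_0,\mathsf Z_1,\mathsf F$ | the empty rule |

A *derivation from $A$* is a finite rooted tree with symbols on its nodes, bits on its edges and $A$ at its root. The children of each node must correspond bijectively to the steps of one rule of its symbol.

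A *match* of a derivation $D$ in a graph maps nodes to vertices of the same color, and edges labeled $b$ to $b$-related pairs. It need not be injective. The existence of a match is expressed by a primitive sentence $\varphi_D$ with all thresholds equal to $1$.

A child in a tree formula is a *1-child* if its $\tau$ contains the literal $E(x,y)$, and a *0-child* if it contains $\neg E(x,y)$. Inductively, $\theta$ *spells* $A$ if its $\lambda$ specifies the color $A$ completely and, for some rule of $A$, every step $(b,B)$ of that rule has a $b$-child of $\theta$ that spells $B$.

Different steps require different children. Hence a formula that spells $A$ contains a derivation from $A$ as a subtree. This derivation has a match in every graph in which some vertex satisfies the formula.

#### The graph $\mathcal H$

A *blocker* of $A$ is a set $\sigma$ obtained by choosing one step from each rule of $A$. A symbol with an empty rule has no blocker. Only $\mathsf U$ has a step with bit $0$, and only $\mathsf I_0,\mathsf I_1$ use the $\mathsf Z$ symbols. These three symbols have one rule each. Therefore:

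> (∗) No blocker contains both $(0,B)$ and $(1,B)$, and none contains steps to both $\mathsf Z_0$ and $\mathsf Z_1$.

There is an *open type* $B$ for each color $B\neq\mathsf R$ in $\{0,1\}^8$, including the colors that are not symbols. There is a *blocked type* $(A,\sigma)$, of color $A$, for each symbol $A$ and each of its blockers $\sigma$. The total number $\rho$ of types is an absolute constant. Two types *forbid* $b$ if one is the open type $B$ and the other is a blocked type whose blocker contains $(b,B)$. By (∗), two types forbid at most one bit.

Let $c\ge1$ and $n\ge2\rho(c+1)$. Partition the vertices of $\mathcal H$ into a left part and a right part for each type, each of size at least $c+1$. Vertices receive the color of their type. Two vertices whose types forbid $b$ are made $(1-b)$-related. Any other two vertices are adjacent iff one lies in a left part and the other in a right part. Consequently:

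> (∗∗) If a type $t$ and the type of a vertex $w$ do not forbid $b$, then at least $c$ vertices of type $t$, other than $w$, are $b$-related to $w$.

**Lemma A.3.** *No derivation from $\mathsf R$ has a match in $\mathcal H$.*

*Proof.* Suppose a node is mapped to a vertex of blocked type $(A,\sigma)$. The rule used at that node has a step $(b,B)\in\sigma$. The corresponding child cannot be mapped to the open type $B$, so it is also mapped to a blocked type. All vertices of color $\mathsf R$ have blocked types. A match would therefore yield an infinite branch. ∎

**Lemma A.4.** *Suppose that $\mathbb S$ mentions only vertices from a set of size $c$, and that $n\ge2\rho(c+1)$. If a tree sentence $\varphi$ holds in all completions of $\mathbb S$ and fails in $\mathcal H$, then some node of $\varphi$ spells $\mathsf I_0$ or $\mathsf I_1$.*

*Proof.* Call the $c$ vertices the *core* and the others the *padding*. Assume that $\varphi$ holds in all completions and that no node spells $\mathsf I_0$ or $\mathsf I_1$. We show that $\mathcal H\models\varphi$.

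A type, and each vertex of that type, is *safe* for a node $\theta$ if two conditions hold:

- its color satisfies the color literals of $\theta$;
- if it is a blocked type $(A,\sigma)$, then for no $(b,B)\in\sigma$ does a $b$-child of $\theta$ spell $B$.

We prove, by induction from the leaves, that $\mathcal H\models\theta(w)$ whenever $w$ is safe for $\theta$. Every vertex is safe for the root, so this suffices.

Fix a safe $w$ and a conjunct $\exists^{\ge k}y(\tau\wedge\theta')$ of $\theta$. Since all thresholds are positive, this conjunct holds at some vertex of every completion.

*Suppose that $k>c$.* If the padding is isolated, no vertex has $k$ neighbors. If each padding vertex is adjacent to all other vertices, no vertex is 0-related to $k$ vertices. Hence $\tau$ has no edge literal.

Moreover, in every completion $\theta'$ holds at more than $c$ vertices, and so at a padding vertex. This has three consequences.

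- $\theta'$ has no color literal, because all padding vertices could violate it.
- $\theta'$ has no 1-child, because the padding could be isolated.
- No 0-child of $\theta'$ has a color literal. Otherwise, let each padding vertex violate that literal and be adjacent to all other vertices. It is then 0-related only to itself, and fails $\theta'$.

Thus every vertex of $\mathcal H$ is safe for $\theta'$ and, by induction, satisfies $\theta'$. The conjunct is satisfiable on $n$ vertices, and $\tau$ is empty or $x\neq y$. So the conjunct holds at $w$.

*Suppose that $k\le c$.* If $\tau$ has an edge literal, let $b$ be its bit. It suffices to find a type that is safe for $\theta'$ and, when $b$ is defined, does not forbid $b$ together with the type of $w$. Indeed, (∗∗) then supplies $k$ witnesses, and if $b$ is undefined any $k$ vertices of that type other than $w$ will do.

If $b$ is defined and $w$ has a blocked type $(A,\sigma)$, put $X=\{B:(b,B)\in\sigma\}$. Otherwise put $X=\emptyset$. Let $\lambda'$ be the color part of $\theta'$. If some color outside $X\cup\{\mathsf R\}$ satisfies $\lambda'$, its open type works.

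Otherwise, $\lambda'$ specifies a single color. For if it left a bit open, then $X\cup\{\mathsf R\}$ would contain two symbols at Hamming distance one. These would be $\mathsf Z_0$ and $\mathsf Z_1$, contrary to (∗). Two cases remain.

- *The color is some $B\in X$.* Since $w$ is safe, $\theta'$ does not spell $B$. So each rule of $B$ has a step for which $\theta'$ has no spelling child. Choosing one such step per rule gives a blocker $\sigma'$, and $(B,\sigma')$ is safe for $\theta'$. Two blocked types forbid nothing.
- *The color is $\mathsf R$.* Choose $h$ such that $w$ does not have color $\mathsf I_h$. The type $(\mathsf R,\{(1,\mathsf I_h)\})$ is safe for $\theta'$, because no node spells $\mathsf I_h$. Together with the type of $w$, it forbids nothing. ∎

#### The automata

The *spine* of a derivation from $\mathsf I_h$ is the subtree of nodes with spine symbols. Each of its branches reads $\triangleright$ and then a sequence of *rounds*, separated by choice letters. A round is a nonempty sequence of address letters followed by an action letter.

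A spine is *regular* if every round has exactly $m^2$ address letters, with $e=1$ exactly at every $m$-th one. We then index the address letters of a round by $(u,v)\in\{1,\dots,m\}^2$ in lexicographic order. Their bits $\beta$, least significant first, form a number $j$. In the same way, we identify tables $i\in\{0,1\}^{m\times m}$ with tape positions.

The *column automaton* has states $1,\dots,m$ and starts in state $1$. In state $v$, it can read $(\beta,e)$ only if $e=1\Leftrightarrow v=m$, and it then advances $v$ cyclically. Other letters leave its state unchanged.

The *cell automaton* reads each address letter together with a *private bit*. The private bits of a round form a number $i$. The automaton stores:

- a machine state $q$, initially $q_0$;
- a tape symbol $s$, initially $0$;
- a pending move $p\in\{-1,+1,\text{none}\}$, initially none;
- a row $u\in\{1,\dots,m+1\}$, initially $1$;
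- the symbol $a$ of the last action letter;
- a comparator for $j$ and $i$.

The comparator subtracts $i$ from $j$ digit by digit. It stores the borrow bit and whether the digits produced so far have the form $0\cdots0$, $10\cdots0$ or $1\cdots1$. After $m^2$ digits it knows whether $j-i$ is $0$, $1$ or $-1$ modulo $2^{m^2}$. The transitions are as follows.

- The start letter changes nothing.
- An address letter $(\beta,e)$ requires $u\le m$. It updates the comparator and adds $e$ to $u$.
- An action letter $(a,C)$ requires that $u=m+1$ and that $C$ fits $q$. If $p\ne\text{none}$, it also requires $j-i\equiv p$. If $j=i$, it also requires $a=s$. It records $a$.
- A choice letter $[g]$ computes $(q',a',d)=\delta(q,a,g)$ and sets $q:=q'$. If $j=i$, it sets $(s,p):=(a',d)$, and otherwise it sets $p:=\text{none}$. It then resets the row and the comparator.

The two automata have $O(|Q|m)$ transitions in total.

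If both automata can read every branch of a spine, with any private bits, then the spine is regular. Indeed, the column automaton forces $e=1$ at exactly every $m$-th address letter, and the cell automaton ends the address letters of a round exactly at the $m$-th such letter. On reaching position $(u,v)$, the automata are in row $u$ and state $v$, respectively.

Say that *cell $i$ reads* a regular spine if the cell automaton can read every branch when it receives the private bit $i_{uv}$ at each position $(u,v)$. A regular spine is *valid* if every cell reads it.

**Lemma A.5.** *The rounds of a valid spine are the nodes of an accepting tree of $M$. Conversely, every accepting tree gives a valid spine.*

*Proof.* Run all cells along a branch of a regular spine, and take the first number $j$ as the initial head position. The cells all pass the first round iff $a=0$ and $C$ fits $q_0$.

Before each later round, the following invariant holds. Every cell stores the current machine state, and cell $i$ stores the symbol at position $i$. Only the cell at the previous head position has a pending move, and this is the move just made.

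Given the invariant, all cells pass the round iff $j$ is the current head position, $a$ is the symbol there, and $C$ fits the current state. After any passed round, including the first, the choice letter $[g]$ establishes the invariant for the successor under $g$. The grammar continues with exactly the choices in $C$. Both directions follow by induction along the tree. ∎

#### The specification

The core of $\mathbb S$ consists of the following vertices.

1. *Columns.* There is a path $l_0,l_1,\dots,l_{m+2}$, where $l_0$ has color $\mathsf F$ and $l_v$ has color $\mathsf L_{v\bmod3}$ for $v\ge1$. For $1\le v\le m+2$, a vertex $\mathrm{col}_v$ of color $\mathsf W$ is joined to $l_v$.

2. *Rows and probes.* For $u,v\in\{1,\dots,m\}$ and $b\in\{0,1\}$, there are vertices $\mathrm{row}_u$ and $\mathrm{probe}_{b,v}$ of color $\mathsf U$. Each row is adjacent to $\mathrm{col}_{m+1}$ and not to $\mathrm{col}_{m+2}$. The pairs $\mathrm{row}_u\mathrm{col}_v$ with $v\le m$ are left open and form the *table*. The vertex $\mathrm{probe}_{b,v}$ is $b$-related to $\mathrm{col}_v$ and to no other column.

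3. *Entries.* There are vertices $t_{b,u}$ and $t'_{b,v}$ of color $\mathsf T_b$. The first is joined to $\mathrm{row}_u$, and the second to $\mathrm{probe}_{b,v}$.

4. *Transitions.* Each transition of either automaton, with letter $\ell$, has three copies, colored $\ell_0,\ell_1,\ell_2$. Copy $\mu$ is joined to copy $\mu+1$ of every transition of the same automaton that starts where it ends. The copies of address transitions are also joined to entries:
   - for the column automaton leaving state $v$, to $t'_{0,v}$ and $t'_{1,v}$;
   - for the cell automaton leaving a state with row $u$ and reading private bit $b$, to $t_{b,u}$ and to $t'_{1-b,v}$ for all $v$.

5. *Selector.* Vertices $z_0,z_1$ have colors $\mathsf Z_0,\mathsf Z_1$. A vertex $z$ has the seven bits common to these colors, and its eighth bit is open.

6. *Start.* For each $h\in\{0,1\}$, each automaton has a vertex of color $\mathsf I_h$, joined to copy $0$ of the $\triangleright$-transition at its initial state. Those of the cell automaton are also joined to $z$ and $z_0$. Those of the column automaton are also joined to $z$ and $z_1$. One vertex of color $\mathsf R$ is joined to all four.

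All other pairs in the core are specified as non-edges. Nothing involving a padding vertex is specified. The core has size $c=O(|Q|m)$, so a suitable constant $\gamma$ ensures $n\ge2\rho(c+1)$.

Because of the indices modulo $3$, a match inside the core can follow transitions only forwards, and the path $l_0,\dots,l_{m+2}$ only towards $l_0$. In particular, exactly one derivation from $\mathsf W$ has a match inside the core rooted at $\mathrm{col}_v$. Call it $D_v$. It is a path with $v+1$ edges, so the $D_v$ are distinct.

**Lemma A.6.** *If a derivation from $\mathsf I_h$ has a match in every completion of $\mathbb S$, then its spine is valid.*

*Proof.* Consider only completions whose padding has a color that is not a symbol. All matches then stay in the core.

If $z$ has color $\mathsf Z_0$, only the column automaton's $\mathsf I_h$-vertex has neighbors of both colors $\mathsf Z_0$ and $\mathsf Z_1$. If $z$ has color $\mathsf Z_1$, only the cell automaton's does. In either case, the match maps each branch of the spine to a run of that automaton. Hence the spine is regular.

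Fix an address node at position $(u,v)$, and first let $z$ have color $\mathsf Z_0$. For each $b$, the $\mathsf T_b$-child of the node is mapped to $t'_{b,v}$. The $\mathsf U$-node below it is mapped to $\mathrm{probe}_{b,v}$, whose only $b$-related column is $\mathrm{col}_v$. So the edge labeled $b$ below this $\mathsf U$-node leads to $D_v$.

Now let $z$ have color $\mathsf Z_1$, and let the table be any $i$. The address node is mapped to a transition from row $u$ with some private bit $b$. Its $\mathsf T_b$-child must be mapped to $t_{b,u}$, and the $\mathsf U$-node below to $\mathrm{row}_u$. The root of $D_v$ must be mapped to $\mathrm{col}_v$. Thus $\mathrm{row}_u$ and $\mathrm{col}_v$ are $b$-related, which means $b=i_{uv}$. This holds at every address node, so cell $i$ reads the spine. ∎

**Lemma A.7.** *For each regular spine $\Sigma$, there is a derivation $D(\Sigma)$ from $\mathsf R$ with the following property. If cell $i$ reads $\Sigma$, then $D(\Sigma)$ has a match in every completion with table $i$.*

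*Proof.* Use $\Sigma$ below both $\mathsf I_0$ and $\mathsf I_1$. At an address node in position $(u,v)$, complete the derivation as follows.

- The $\mathsf U$-node below $\mathsf T_1$ has a 1-edge to $D_v$ and a 0-edge to $D_{m+2}$.
- The $\mathsf U$-node below $\mathsf T_0$ has a 0-edge to $D_v$ and a 1-edge to $D_{m+1}$.

The subtree at $\mathsf T_b$ always matches at $t'_{b,v}$. It also matches at $t_{b,u}$ when $i_{uv}=b$.

If $z$ has color $\mathsf Z_0$, map the spine along the run of the column automaton, which reads every regular spine. Otherwise, map it along the run of cell $i$. Both runs are deterministic, so they agree on common prefixes of branches. In both cases each address node is adjacent to the entries it needs. ∎

#### The GNN

A graph passes the *count test* if, for $E$ and for each unary predicate, it has at least as many true atoms as $\mathbb S$ has positive literals, and at least as many false atoms as $\mathbb S$ has negative literals. For $\mathcal G\in\mathsf{Graphs}_n$, set $f(\mathcal G)=1$ if $\mathcal G$ passes the count test and is not C₂-equivalent to $\mathcal H$. Otherwise set $f(\mathcal G)=0$.

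**Lemma A.8.** *A small GNN computes $f$. Over $\mathsf{Graphs}_n$, equivalence to $\mathcal H$ is defined by a C₂ sentence $\chi$ of size $O(1)$.*

*Proof.* Vertices in the same part of $\mathcal H$ have the same color and the same neighbors. So color refinement produces at most $2\rho$ labels per round on $\mathcal H$, and rounds $2\rho-1$ and $2\rho$ induce the same partition. A graph with the same label counts as $\mathcal H$ in round $2\rho$ has the same counts in earlier rounds. It also has the same bijection between the labels of these two rounds, and hence the same counts in all later rounds. By Theorem 2.1, equivalence to $\mathcal H$ is determined by the counts in round $2\rho$.

We compute, round by round, the indicators of the labels that occur in $\mathcal H$. A vertex has such a label iff it has the prescribed previous label, the prescribed degree, and the prescribed number of neighbors with each previous label of $\mathcal H$. These are boundedly many equalities between integers. Writing them with counting quantifiers, and prescribing the final counts, gives $\chi$.

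For integers $p,q$, the indicator of $p=q$ is

$$\mathrm{ReLU}\big(1-\mathrm{ReLU}(p-q)-\mathrm{ReLU}(q-p)\big).$$

Integer comparisons and Boolean operations are computed similarly. Thus one layer of bounded size implements each round. The network also carries the constant $1$, the color and the degree of each vertex. After the sum readout, a bounded MLP compares the label counts with those of $\mathcal H$ and performs the count test. All parameters are integers of magnitude $O(n^2)$. ∎

*Proof of Proposition 4.2.* The constructions above take time polynomial in $n$.

(1) By definition, $f(\mathcal H)=0$ and every completion passes the count test. Take a completion with table $i$. Let $\Sigma$ be a regular spine with two rounds, both announcing some $j\ne i$, whose actions are $(\#,\{0\})$ and $(\#,\emptyset)$. By our assumption on $q_0$, cell $i$ reads $\Sigma$. By Lemmas A.7 and A.3, the sentence $\varphi_{D(\Sigma)}$ distinguishes this completion from $\mathcal H$. Hence $f=1$ on all completions.

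If a positive literal is removed from $\mathbb S$, the completion that makes all open atoms false fails the count test. If a negative literal is removed, the completion that makes all open atoms true fails it. So $\mathbb S$ is minimal.

(2) We give a primitive sentence $\kappa$ that holds in all completions and implies the count test. For each unary predicate $P$, include $\exists^{\ge k}x\,P(x)$ and $\exists^{\ge k'}x\,\neg P(x)$, where $k$ and $k'$ count the corresponding literals of $\mathbb S$.

For $1\le d<n$, let $n_d$ be the number of vertices incident to at least $d$ positive edge literals, and include $\exists^{\ge n_d}x\,\exists^{\ge d}y\,E(x,y)$. Every model then has degree sum at least $\sum_d n_d$, which is twice the number of positive edge literals. Treat non-edges in the same way, using $\neg E(x,y)\wedge x\ne y$.

The sentence $\kappa\wedge\neg\chi$ is sufficient and, by (1), holds in all completions. It has size $O(n)$ and depth $O(1)$.

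(3) By Lemma A.5, there is a valid spine $\Sigma$. By Lemma A.7, $\varphi_{D(\Sigma)}$ holds in all completions. So $\psi_{\mathbb S}$ implies $\kappa\wedge\varphi_{D(\Sigma)}$ over $\mathsf{Graphs}_n$. Its models pass the count test and, by Lemma A.3, are not equivalent to $\mathcal H$.

(4) By Lemma A.1, we may assume that $\varphi$ is a tree sentence. By Lemma A.4, one of its nodes spells some $\mathsf I_h$. This node is satisfied at some vertex of every completion. Hence $\varphi$ contains, as a subtree below its root, a derivation from $\mathsf I_h$ that has a match in every completion. By Lemmas A.6 and A.5, the rounds of its spine form an accepting tree. Rounds are disjoint paths in $\varphi$, which gives both bounds. ∎

*Proof of Theorem 4.1.* Let $M$ always move right. In its first step it writes $\#$. On each later trip around the tape, it increments the binary number stored in the other cells, and it accepts on overflow. Make all states other than the initial and accepting ones universal, with both choices acting identically.

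This fixed machine takes at least $2^{2^{m^2}}$ universal steps before accepting. Every accepting tree therefore has height at least $2^{2^{m^2}}$ and at least $2^{2^{2^{m^2}}}$ nodes.

Apply Proposition 4.2 with $m=\lfloor n/(\gamma|Q|)\rfloor$, and let $\mathcal G$ be any completion. Items (3) and (2) of the proposition give the first and third claims. A sufficient sentence fails in $\mathcal H$, because $f(\mathcal H)=0$. So item (4) gives the second claim. ∎

### A.3 Proofs for Section 5

**Theorem A.9 (Theorem 5.1 restated).** *For $r=8$, deciding from $\mathbb S$ whether a given graph satisfies $\psi_{\mathbb S}$ is 2EXPTIME-complete. So is deciding whether the abstraction of a given minimal sufficient reason is sufficient, already for small GNNs.*

*Proof.* For membership, let $\mathcal F$ be the family of sets of pairs $(\mathcal G,a)$ defined by tree formulas with thresholds at most $n$. It is generated from the full set and the sets defined by color literals, using intersection and the operations

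$$X\mapsto\{(\mathcal G,a):\text{at least }k\text{ vertices }b\text{ satisfy }\tau(a,b)\text{ and }(\mathcal G,b)\in X\},\qquad 1\le k\le n.$$

Since $|\mathcal F|\le2^K$, the family can be computed in time $2^{O(K)}=2^{2^{O(n^2)}}$.

Let $\#_X(\mathcal G)$ be the number of vertices $a$ with $(\mathcal G,a)\in X$. By Lemma A.1, a graph satisfies $\psi_{\mathbb S}$ iff, for every $X\in\mathcal F$, its value of $\#_X$ is at least the minimum of $\#_X$ over the completions. We can therefore list all models of $\psi_{\mathbb S}$ and evaluate $f$ on each. This solves both problems in doubly exponential time.

For hardness, we use the theorem that 2EXPTIME equals alternating exponential space (Chandra et al., 1981). Fix a language in this class. From an input $w$, build in polynomial time a machine $M_w$ that writes $w$ on the tape and then simulates an alternating exponential-space machine for the language. It encodes tape symbols in binary, with blanks as zeros, and rejects by looping. Choose $m$ polynomial in $|w|$ so that $2^{m^2}$ exceeds the space used. Then $M_w$ has an accepting tree iff $w$ is in the language.

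Apply Proposition 4.2 with $n=\lceil\gamma|Q|m\rceil$. If $M_w$ has an accepting tree, then $\psi_{\mathbb S}$ is sufficient by item (3), and so $\mathcal H\not\models\psi_{\mathbb S}$. If it has none, then $\mathcal H\models\psi_{\mathbb S}$ by item (4), and so $\psi_{\mathbb S}$ is not sufficient. Since 2EXPTIME is closed under complement, both problems are hard. ∎
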